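\documentclass[letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\teq}{\mathit{TEQ}}
\newcommand{\nteq}{n_{\teq}}
\newcommand{\dom}{\overline{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Every non-singleton minimal TEQ-retentive set occurs in a counterexample to Schwartz's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{BS13} exhibited a tournament with two disjoint $\teq$-retentive sets of twelve alternatives each. We show that every tournament with a unique minimal retentive set and no Condorcet winner can be extended so that this set remains minimal retentive and arbitrarily many others appear. This determines, up to finitely many pairs, the possible sizes of two minimal retentive sets in one tournament. We also give a concrete tournament of order $111$ in which one of two disjoint retentive sets has only three alternatives, which is the least possible, and concrete tournaments of order $12k$ with $k$ disjoint retentive sets.
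\end{abstract}

\section{Introduction}

Let $T=(A,\succ)$ be a \emph{tournament}: $A$ is a finite set of alternatives, and of any two distinct alternatives exactly one \emph{dominates} the other. We write $X\succ Y$ if every member of $X$ dominates every member of $Y$, and we identify a set of alternatives with the subtournament it induces. The members of $Z$ that dominate $x$ form the set $\dom_Z(x)$, and those that dominate all members of $S$ form the set $\dom_Z(S)$. An alternative without dominators is a \emph{Condorcet winner}. A nonempty set $M\subseteq Z$ is \emph{$\teq$-retentive}, or simply \emph{retentive}, in $Z$ if $\teq(\dom_Z(x))\subseteq M$ for all $x\in M$. Here the \emph{tournament equilibrium set} $\teq(Z)$ is the union of the minimal retentive sets of $Z$, and $\teq(\emptyset)=\emptyset$.

This recursive definition is due to \citet{Sch90}, who conjectured that no tournament has two minimal retentive sets. \citet{BCK13} refuted the conjecture with the probabilistic method. \citet{BS13} then found a counterexample of order $24$ that splits into two retentive sets of size $12$ \citep[see also][]{BBSS18}. On the positive side, \citet{Yan16} proved the conjecture for all tournaments of order at most $14$, and sufficient conditions for it were given by \citet{MSY15} and \citet{DT26}. \citet{Yan16} also asked which tournaments, and which sizes, can occur as two minimal retentive sets of one tournament. That paper rules out a number of small pairs of sizes and leaves all others except $(12,12)$ open.

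Our main result is that one retentive set can be prescribed and that the number of retentive sets is unbounded.

\begin{theorem}\label{thm:main}
Let $H$ be a tournament without a Condorcet winner that has a unique minimal retentive set $R$, and let $k\ge1$. Then $H$ is a subtournament of a tournament $T$ in which $R$ is a minimal retentive set and at least $k$ further minimal retentive sets lie outside $H$.
\end{theorem}

A tournament with several minimal retentive sets already is a counterexample. Hence every non-singleton minimal retentive set of any tournament is also a minimal retentive set of some counterexample. Singletons have to be excluded because a Condorcet winner belongs to every retentive set. The question about sizes can now be answered in all but finitely many cases.

\begin{corollary}\label{cor:sizes}
For all but finitely many pairs $(m,n)$ of positive integers, there is a tournament with two distinct minimal retentive sets of sizes $m$ and $n$ if and only if $m,n\notin\{1,2,4\}$.
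\end{corollary}

The tournaments behind Theorem~\ref{thm:main} are very large, and one of their ingredients is obtained probabilistically. For the two extreme cases, a smallest possible retentive set and many retentive sets, we give concrete examples.

\begin{theorem}\label{thm:triangle}
There is a tournament of order $111$ with two minimal retentive sets of sizes $3$ and $108$.
\end{theorem}

\begin{theorem}\label{thm:many}
For $n\ge12$, the largest number of minimal retentive sets in a tournament of order $n$ is at least $\lfloor n/12\rfloor$ and at most $(n+1)/8$.
\end{theorem}

Both examples are assembled from the subtournament of order $12$ found by \citet{BS13}. The lower bound in Theorem~\ref{thm:many} is a simple extension of their construction, which is the case $n=24$. We do not obtain a counterexample with fewer than $24$ alternatives. The published bounds $14\le\nteq\le23$ on the largest order $\nteq$ up to which Schwartz's conjecture holds are therefore not affected.

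\section{Basic Facts}

Unions and nonempty intersections of retentive sets are retentive. Thus $\teq(Z)$ is retentive for nonempty $Z$, and a minimal retentive set is contained in every retentive set that it meets. The first lemma is known \citep[see, e.g.,][]{DT26}.

\begin{lemma}\label{lem:dom}
A retentive set $M$ of $Z$ contains a dominator of every $x\in Z\setminus M$, and of every $x\in M$ with $\dom_Z(x)\ne\emptyset$.
\end{lemma}

\begin{proof}
The second claim holds by definition. For the first, use induction on $|Z|$ and pick $v\in M$. Either $v\succ x$, or $x$ lies in $\dom_Z(v)$ but outside its retentive set $\teq(\dom_Z(v))\subseteq M$.
\end{proof}

In particular, $\teq(Z)=\{x\}$ if $x$ is a Condorcet winner of $Z$. If there is no Condorcet winner, every retentive set has at least three members.

Adding weak alternatives to a tournament requires care, because the usual consistency properties of $\teq$ depend on Schwartz's conjecture. The next lemma describes a situation in which it is harmless.

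\begin{lemma}\label{lem:shield}
Let $Z$ be the disjoint union of $B$ and $F$. Suppose that for every $f\in F$, some $b\in B$ dominates all of $F$ as well as all members of $B$ that $f$ dominates. Then $\teq(Z)=\teq(B)$. This applies in particular when $B\ne\emptyset$ and $B\succ F$.
\end{lemma}

\begin{proof}
We use induction on $|Z|$ and may assume $F\neq\emptyset$. For $v\in B$, the hypothesis is inherited by $\dom_B(v)$ and $\dom_F(v)$, so $\teq(\dom_Z(v))=\teq(\dom_B(v))$. Hence a subset of $B$ is retentive in $Z$ if and only if it is retentive in $B$. As $B$ itself is retentive, every minimal retentive set of $Z$ lies in $B$ or in $F$. The latter is impossible by Lemma~\ref{lem:dom}, since some $b\in B$ dominates $F$.
\end{proof}

The third lemma is the composition-consistency of $\teq$ \citep{LLL96}, in a form that keeps track of the individual retentive sets.

\begin{lemma}\label{lem:comp}
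Let $T$ arise from a tournament $G$ by replacing each alternative $i$ with a nonempty tournament $T_i$, where $T_i\succ T_j$ whenever $i\succ j$. Then $\teq(T)=\bigcup_{i\in\teq(G)}\teq(T_i)$. If $G$ has no Condorcet winner, the minimal retentive sets of $T$ are the sets $M^*=\bigcup_{i\in M}\teq(T_i)$, where $M$ ranges over the minimal retentive sets of $G$.
\end{lemma}

\begin{proof}
If $G$ has a Condorcet winner, apply Lemma~\ref{lem:shield}. Otherwise, Lemma~\ref{lem:shield} and induction on the order of $T$ give
\[
\teq(\dom_T(v))=\bigcup_{j\in\teq(\dom_G(i))}\teq(T_j)\qquad\text{for all }v\in T_i.
\]
So the pairwise disjoint sets $M^*$ are retentive. Conversely, if $N$ is retentive in $T$, then $\{i\mid N\cap T_i\ne\emptyset\}$ is retentive in $G$ and contains a minimal retentive set $M$. By minimality, every $j\in M$ lies in $\teq(\dom_G(i))$ for some $i\in M$. Hence $M^*\subseteq N$.
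\end{proof}

\section{The Concrete Counterexamples}

Let $K$ be the tournament on $\{1,\dots,12\}$ of \citet{BS13}. Its dominator sets are listed below, each with a subset $\Delta_i$. We call $U=\{1,\dots,6\}$ and $V=\{7,\dots,12\}$ the \emph{halves} of $K$.
\[
\begin{array}{rll@{\qquad}rll}
i&\dom_K(i)&\Delta_i&i&\dom_K(i)&\Delta_i\\\hline
1&\{4,5,6,8,9,12\}&\{4,8,12\}&7&\{1,5,6,11,12\}&\{1,5,11\}\\
2&\{1,6,7,10,12\}&\{6,10,12\}&8&\{2,3,6,7,12\}&\{3,6,12\}\\
3&\{1,2,6,7,9,10\}&\{6,7,9\}&9&\{2,4,5,7,8\}&\{2,5,7\}\\
4&\{2,3,7,8,11\}&\{2,7,11\}&10&\{1,4,6,7,8,9\}&\{4,6,7\}\\
5&\{2,3,4,8,10,11\}&\{2,8,10\}&11&\{1,2,3,8,9,10\}&\{1,2,8\}\\
6&\{4,5,9,11,12\}&\{4,9,11\}&12&\{3,4,5,9,10,11\}&\{3,4,9\}
\end{array}
\]
The table shows that each $\Delta_i$ is a cyclic triangle, that exactly one of its members lies in the same half as $i$, and that no member of $\dom_K(i)$ dominates two of its members.

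\begin{lemma}\label{lem:K}
Let $Z$ be a tournament containing $K$. Suppose that each alternative in $Z\setminus K$ dominates, within $K$, exactly $U$, exactly $V$, or nothing. Then $K$ is a minimal retentive set of $Z$.
\end{lemma}

\begin{proof}
No member of $\dom_Z(i)$ dominates two members of $\Delta_i$. Within $\dom_Z(i)$, the predecessor of each $x\in\Delta_i$ on the triangle is therefore the Condorcet winner among the dominators of $x$. Thus $\Delta_i$ is a minimal retentive set of $\dom_Z(i)$.

All dominators of $i$ outside $K$ relate to $K$ in the same way. Contracting them, if there are any, to one alternative turns $\dom_Z(i)$ into a tournament of order at most $7\le\nteq$ without a Condorcet winner. By Lemma~\ref{lem:comp}, $\dom_Z(i)$ has only one minimal retentive set, so $\teq(\dom_Z(i))=\Delta_i$. Hence $K$ is retentive. It is minimal because in the sequence $1,4,2,10,6,9,5,8,12,3,7,11,1$ each $i$ is followed by a member of $\Delta_i$.
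\end{proof}

From now on, $K_t$ denotes a copy of $K$ with halves $U_t$ and $V_t$.

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Take nine copies $K_t$, $t\in\mathbb Z_9$, and a triangle $a_0\succ a_1\succ a_2\succ a_0$ whose indices are read modulo $3$. For $s\ne t$, let
\[
\begin{array}{ll}
U_s\succ U_t\iff s-t\in\{2,3,5,8\},\qquad&U_s\succ V_t\iff s-t\in\{1,2,4,6\},\\
V_s\succ V_t\iff s-t\in\{1,3,5,7\},&V_s\succ U_t\iff s-t\in\{1,2,4,6\}.
\end{array}
\]
This is consistent because each of these sets contains exactly one of $d$ and $-d$ for every nonzero $d\in\mathbb Z_9$. Within the triangle, the members of $U_t$ dominate exactly $a_{t+2}$, and the members of $V_t$ dominate exactly $a_{t+1}$. The resulting tournament $T$ has order $111$, and increasing all indices by one is an automorphism.

The triangle is a minimal retentive set, since $a_{i-1}$ is the Condorcet winner of $\dom_T(a_i)$. We claim that
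\begin{equation}\label{eq:copies}
\teq(\dom_T(y))=K_{t+2}\ \text{ for }y\in U_t\qquad\text{and}\qquad\teq(\dom_T(y))=K_{t+1}\ \text{ for }y\in V_t.
\end{equation}
It suffices to consider $t=0$. Let $Z=\dom_T(y)$, and observe that $\dom_T(K_s)=U_{s+2}\cup V_{s+1}\cup\{a_s\}$ for all $s$.

If $y\in U_0$, then
\[
Z=\dom_{K_0}(y)\cup U_2\cup U_3\cup U_5\cup U_8\cup V_1\cup V_2\cup V_4\cup V_6\cup\{a_0,a_1\}.
\]
This set contains $K_2$ and avoids $U_4$, $V_3$, and $a_2$. By Lemma~\ref{lem:K}, $K_2$ is a minimal retentive set of $Z$. Since $\dom_Z(a_0)=V_2$, every retentive set of $Z$ meets $K_2$ by Lemma~\ref{lem:dom}. Hence $\teq(Z)=K_2$.

If $y\in V_0$, then
\[
Z=\dom_{K_0}(y)\cup U_1\cup U_2\cup U_4\cup U_6\cup V_1\cup V_3\cup V_5\cup V_7\cup\{a_0,a_2\}.
\]
This set contains $K_1$ and avoids $U_3$, $V_2$, and $a_1$, so $K_1$ is a minimal retentive set of $Z$. Suppose that a retentive set $M$ of $Z$ is disjoint from $K_1$. The members of $Z\setminus K_1$ that dominate $V_1$ are those of $U_2\cup\{a_0\}$, so $M$ contains one of them by Lemma~\ref{lem:dom}. We have
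\begin{align*}
\dom_Z(a_0)&=U_1\cup U_4\cup V_5\cup\{a_2\},\\
\dom_Z(u)&=\dom_{U_2}(u)\cup U_1\cup U_4\cup V_3\cup\{a_0,a_2\}\qquad\text{for }u\in U_2.
\end{align*}
In both sets $a_2$ is the Condorcet winner, so $a_2\in M$. Now $V_1\subseteq\dom_Z(a_2)\subseteq V_1\cup U_0\cup U_6\cup V_7$ and $V_1\succ U_0\cup U_6\cup V_7$. By Lemma~\ref{lem:shield}, $M$ meets $V_1$, a contradiction. Hence $\teq(Z)=K_1$.

By \eqref{eq:copies}, the union of the nine copies is retentive. Each of its retentive subsets contains some $K_t$, hence also $K_{t+1}$, and so on. The union is therefore minimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $k=\lfloor n/12\rfloor$ copies of $K$ and join any two of them as in the tournament of order $24$: for $s<t$, let $U_s\succ V_t$, $V_s\succ U_t$, $U_t\succ U_s$, and $V_t\succ V_s$. Add $n-12k$ alternatives that are dominated by all copies. By Lemma~\ref{lem:K}, each copy is a minimal retentive set.

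For the upper bound, let $M$ be a minimal retentive set of $Z$, and let $M\subseteq N\subseteq Z$ with $|N|\le14$. We show that $M=\teq(N)$ by induction on $|Z|$. For $v\in M$, every minimal retentive set of $\dom_Z(v)$ lies in $\dom_N(v)$, so $\teq(\dom_Z(v))=\teq(\dom_N(v))$ by induction. Thus $M$ is a minimal retentive set of $N$, and it is the only one because $\nteq\ge14$ \citep{Yan16}.

Consequently, two distinct minimal retentive sets have at least $15$ alternatives in total. If there are $k\ge2$ such sets, all but the smallest have size at least $8$, and $n\ge15+8(k-2)=8k-1$.
\end{proof}

\section{The General Counterexample}

We start from the construction of \citet{BCK13}, who proved the following lemma for two classes. Their argument extends to any number of classes.

\begin{lemma}\label{lem:classes}
For every $q$, there is a tournament with a partition into classes $L_1,\dots,L_q$ such that every transitive set disjoint from $L_j$ is dominated by a member of $L_j$.
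\end{lemma}

\begin{proof}
For every $n$, some tournament of order $n$ has no transitive subset with more than $2\log_2n+1$ members \citep{EM64}. Given $m$, define the classes one after the other. The class $L_j$ carries such a tournament and consists of all pairs $(S,i)$, where $1\le i\le m$ and $S$ is a possibly empty transitive subset of $L_1\cup\dots\cup L_{j-1}$. Within the earlier classes, $(S,i)$ dominates exactly $S$.

Let $n_j$ be the order of $L_1\cup\dots\cup L_j$ and $t_j$ the size of its largest transitive subset, with $n_0=t_0=0$. Then $|L_j|\le m(n_{j-1}+1)^{t_{j-1}}$ and $t_j\le t_{j-1}+2\log_2|L_j|+1$. By induction on $j$, both $\log n_j$ and $t_j$ are bounded by polynomials in $\log m$. We can thus choose $m>t_q^2$.

Let $S'$ be a transitive set disjoint from $L_j$, and let $S$ be its part in the earlier classes. All $m$ alternatives $(S,i)\in L_j$ dominate $S$. Each of the at most $t_q$ members of $S'\setminus S$ dominates at most $t_q$ of these alternatives. Hence one of them dominates all of $S'$.
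\end{proof}

Now let $H=(A,\succ)$, $R$, and $k$ be as in Theorem~\ref{thm:main}. The new retentive sets will lie in a set $Y$ whose members each dominate only one or two alternatives of $A$. The difficulty is that the dominators of $y\in Y$ then include almost all of $H$, and this part could contain a retentive set of its own. To prevent this, we add \emph{twins} that stand in for absent alternatives of $A$. A retentive set that avoids $Y$ will have to contain a twin. Passing to the dominators of that twin removes another alternative of $A$, and we repeat this until at most one is left.

Let
\[
\Gamma=\{\{r\}\mid r\in R\}\cup\{\{a,r\}\mid a\in A\setminus R,\ r\in R\}
\]
be the set of \emph{colors}. The tournament $T$ consists of $H$ and the following three parts.

\paragraph{The set $Y$.}
Apply Lemma~\ref{lem:classes} with classes indexed by $\Gamma\times\{0,1\}$, so that every alternative has a color and a \emph{bit}. Let $Y$ be the union of $k$ disjoint copies $Y_1,\dots,Y_k$ of this tournament. For $i<j$, a member of $Y_i$ dominates a member of $Y_j$ if and only if their bits differ. Within $A$, an alternative of color $c$ dominates exactly the members of $c$.

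\paragraph{The blocks.}
There is a \emph{block} $G(h,P,C)$ with \emph{center} $h$ for all $h\in A$, $P\subseteq\dom_A(h)$, and $C\subseteq\Gamma$ such that some color outside $C$ does not contain $h$. This block is a copy of the nonempty tournament $\dom_A(h)$. The copy of $b$ is called a \emph{twin} of $b$.
\begin{enumerate}
\item[(B1)] Within $A$, the twin of $b$ in $G(h,P,C)$ dominates exactly $h$ and those $a\in\dom_A(h)\setminus P$ with $b\succ a$. In particular, $b$ dominates its twin.
\item[(B2)] $G(h,P,C)$ dominates the members of $Y$ of color $c$ if $c\in C$ or $h\in c$. Otherwise it is dominated by them.
\item[(B3)] Let $h'\succ h$. If $h'\in P$, then $G(h,P,C)$ dominates all blocks with center $h'$. Otherwise it is dominated by them.
\item[(B4)] The blocks with a given center are ordered by nondecreasing $|P|+|C|$, with ties broken arbitrarily. Earlier blocks dominate later ones.
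\end{enumerate}

\paragraph{The alternatives $w_C$.}
For every proper subset $C$ of $\Gamma$, there is an alternative $w_C$. It dominates all blocks and those members of $Y$ whose color is in $C$. It is dominated by $A$ and by the rest of $Y$. These alternatives are ordered by nondecreasing $|C|$, and earlier ones dominate later ones.

\medskip
We first show that twins replace absent alternatives and otherwise have no effect.

\begin{lemma}\label{lem:twins}
Let $Z$ be a set of alternatives of $T$ and $h\in A$. Suppose that $G=G(h,P,C)$ is the earliest block with center $h$ that meets $Z$, that $G\subseteq Z$, and that $P\cap Z=\emptyset$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\teq(\dom_Z(h))$ arises from $\teq(\dom_A(h))$ by replacing each alternative outside $Z$ with its twin in $G$.
\item[(b)] $h\notin R$, and $\teq(\dom_Z(h))$ meets $Y$.
\end{enumerate}
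\end{lemma}

\begin{proof}
Let $B=\dom_A(h)$, $B^*=(B\cap Z)\cup G$, and $F=\dom_Z(h)\setminus B^*$. Since $P\cap Z=\emptyset$, the tournament $B^*$ arises from $B$ by replacing each $b\notin Z$ with its twin $b'\in G$, and each $b\in Z$ with the pair $b\succ b'$. By Lemma~\ref{lem:comp}, $\teq(B^*)$ is the set described in (a).

No $w_C$ dominates $h$, so each $f\in F$ is of one of three kinds.
\begin{itemize}
\item $f$ is a twin of some $b\in B$ in another block with center $h$. Then $G\succ f$ by (B4), and $b$ dominates all members of $B$ that $f$ dominates.
\item $f$ is a twin of some $b$ in a block $G(h',P',C')$ with $h'\ne h$. As $f\succ h$, (B1) gives $h\succ h'$, $h\notin P'$, and $b\in B$. Hence $G\succ f$ by (B3). Since $h'\notin B$, again $b$ dominates all members of $B$ that $f$ dominates.
\item $f\in Y$. Its color contains $h$, so $G\succ f$ by (B2), and $f$ dominates at most one member of $B$.
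\end{itemize}

Suppose first that $B$ has a Condorcet winner $b_0$ that lies in $Z$ and is dominated by some $f\in F\cap Y$. Then $\{h,b_0\}$ is a color. If $h$ were in $R$, then $b_0$ would be in $R$ by retentiveness, but no color contains two members of $R$. So $h\notin R$. Moreover, all dominators of $b_0$ in $\dom_Z(h)$ belong to $Y$, and (b) follows from Lemma~\ref{lem:dom}.

Otherwise, for every $f\in F$ some $b\in B$ dominates all members of $B\cap Z$ that $f$ dominates. The twin of $b$ in $G$ dominates these alternatives too, and $G\succ F$. Lemma~\ref{lem:shield} gives $\teq(\dom_Z(h))=\teq(B^*)$, which is (a).
\end{proof}

\begin{lemma}\label{lem:key}
Let $S\subseteq Y$ be nonempty, and let $C$ be the set of colors that occur in $S$. If $\dom_T(S)$ contains a member of $Y$ of every color outside $C$, then every retentive set of $\dom_T(S)$ meets $Y$.
\end{lemma}

\begin{proof}
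Every alternative outside $Y$ is dominated by all alternatives of some color. If $C=\Gamma$, we therefore have $\dom_T(S)\subseteq Y$ and are done. So let $C\ne\Gamma$, and suppose that $Z_0=\dom_T(S)$ has a retentive set disjoint from $Y$.

Fix some $r_0\in R$ that is dominated by a member of $S$, so that $r_0\notin Z_0$. For $a\in A\cap Z_0$, consider the color $\{a\}$ if $a\in R$ and the color $\{a,r_0\}$ otherwise. This color is not in $C$ because $a\succ S$, so some $y_a\in Y\cap Z_0$ has it. Its only member in $Z_0$ is $a$.

For a sequence $z_1,\dots,z_j$ of alternatives, put $Z_i=\dom_{Z_{i-1}}(z_i)$. We call the sequence \emph{admissible} if
\begin{enumerate}
\item[(i)] each $z_i$ lies in $Z_{i-1}$ and in a block $G(h_i,P_i,C)$ with $h_i\in Z_{i-1}$ and $P_i\subseteq\{h_1,\dots,h_{i-1}\}$,
\item[(ii)] $Z_j$ contains a member of $Y$ whose color is outside $C$, and
\item[(iii)] $Z_j$ has a retentive set disjoint from $Y$.
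\end{enumerate}
The empty sequence is admissible and the sets $Z_i$ strictly decrease, so there is a longest admissible sequence $z_1,\dots,z_j$. Let $Z=Z_j$ and $Q=A\cap Z$, and let $M$ be a retentive set as in (iii).

No $h_i$ lies in $Q$, because $z_i\succ h_i$. By (B2), we thus have $y_a\in Z$ for all $a\in Q$. The alternative $w=w_C$ lies in $Z$, and every other $w_{C'}\in Z$ has $C'\supsetneq C$. Together with (ii), this gives
\begin{equation}\label{eq:w}
\emptyset\ne\dom_Z(w)\subseteq Q\cup Y.
\end{equation}
By Lemma~\ref{lem:dom}, $M$ contains a dominator of $w$. Hence $M\cap Q\ne\emptyset$.

\emph{Case 1: $Q=\{h\}$.} Then $h\in M$. As $y_h\succ h$, Lemma~\ref{lem:dom} yields some $z\in M$ with $z\succ h$, and $z$ must belong to a block. The set $\dom_Z(z)$ contains $w$ but not $h$. By \eqref{eq:w} and Lemma~\ref{lem:dom}, $\teq(\dom_Z(z))\subseteq M$ contains $w$ or a member of $Y$. So $w\in M$, and \eqref{eq:w} forces $\teq(\dom_Z(w))=\{h\}$. This contradicts Lemma~\ref{lem:dom}, because $y_h$ dominates both $w$ and $h$.

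\emph{Case 2: $|Q|\ge2$.} For $h\in Q$, let $P_h=\{h_1,\dots,h_j\}\cap\dom_A(h)$. The block $G_h=G(h,P_h,C)$ exists, as witnessed by the color of $y_a$ for any $a\in Q\setminus\{h\}$. It dominates $S$ by (B2). It dominates each $z_i$ by (B3): if $h_i\succ h$, then $h_i\in P_h$, and if $h\succ h_i$, then $h\notin P_i$ by (i). So $G_h\subseteq Z$.

Conversely, let a block $G(h,P',C')$ meet $Z$. Then $P_h\subseteq P'$ by (B3). Since no color in $C$ contains $h$, we also have $C\subseteq C'$ by (B2). Thus $G_h$ is the earliest block with center $h$ that meets $Z$. As $P_h\cap Z=\emptyset$, Lemma~\ref{lem:twins} applies. Since $M$ avoids $Y$, its statement (a) holds for every $h\in M\cap Q$.

Every retentive set of $H$ contains $R$, and $r_0\notin Q$. So $M\cap Q$ is not retentive in $H$, and there are $h\in M\cap Q$ and $b\in\teq(\dom_A(h))$ with $b\notin M\cap Q$. By (a), $b\notin Z$ and the twin $z_{j+1}$ of $b$ in $G_h$ belongs to $M$. The set $Z_{j+1}=\dom_Z(z_{j+1})$ contains $y_a$ for any $a\in Q\setminus\{h\}$, and its retentive set $\teq(Z_{j+1})\subseteq M$ avoids $Y$. Hence $z_1,\dots,z_{j+1}$ is admissible, a contradiction.
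\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\in R$, apply Lemma~\ref{lem:twins} to the set of all alternatives and the block $G(h,\emptyset,\emptyset)$, which exists because $|R|>1$. This gives $\teq(\dom_T(h))=\teq(\dom_A(h))$. Hence $R$ is a minimal retentive set of $T$.

It remains to show that each $Y_i$ is retentive. We prove more generally that
\[
\teq(\dom_T(S))\subseteq Y_i\qquad\text{for every nonempty transitive }S\subseteq Y_i,
\]
by downward induction on $|S|$. For $y\in\dom_{Y_i}(S)$, the set $S\cup\{y\}$ is transitive. By induction, $\dom_{Y_i}(S)$ is therefore empty or retentive in $\dom_T(S)$. It thus suffices to show that every retentive set of $\dom_T(S)$ meets $Y_i$.

Let $E=\dom_{Y\setminus Y_i}(S)$. If $E=\emptyset$, the claim follows from Lemmas~\ref{lem:classes} and~\ref{lem:key}. Otherwise, all members of $S$ have the same bit, and all members of $Y_i$ with the other bit dominate $E$. By Lemma~\ref{lem:classes}, $\dom_{Y_i}(S\cup E)$ then contains alternatives of all colors.

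Suppose that the claim fails, and choose a maximal $E'\subseteq E$ such that $\dom_T(S\cup E')$ has a retentive set $M$ disjoint from $Y_i$. By Lemma~\ref{lem:key}, applied to $S\cup E'$, the set $M$ contains some $y\in Y$, and necessarily $y\in E\setminus E'$. The set $\dom_T(S\cup E'\cup\{y\})$ is nonempty, and its tournament equilibrium set is a retentive set contained in $M$. This contradicts the maximality of $E'$.

Each of the disjoint sets $Y_1,\dots,Y_k$ is therefore retentive in $T$ and contains a minimal retentive set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sizes}]
Sizes $1$ and $2$ are excluded by Lemma~\ref{lem:dom}, and no minimal retentive set has size $4$ \citep[Theorem~1]{Yan16}.

For every $m\notin\{1,2,4\}$, there is a tournament $H_m$ of order $m$ whose only retentive set is the set of all its alternatives. Let $H_3$ be the cyclic triangle. In $H_6$, let the dominator sets of $1,\dots,6$ be
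\[
\{2,3,4\},\quad\{4,5,6\},\quad\{2,5\},\quad\{3,5\},\quad\{1,6\},\quad\{1,3,4\}.
\]
Their tournament equilibrium sets are $\{2,3,4\}$, $\{4,5,6\}$, $\{5\}$, $\{5\}$, $\{1\}$, and $\{3\}$, so no proper subset of $H_6$ is retentive. By Lemma~\ref{lem:comp}, we obtain $H_{m+2}$ from $H_m$ by replacing one alternative with a cyclic triangle.

Call $(m,n)$ \emph{realizable} if some tournament has distinct minimal retentive sets of sizes $m$ and $n$. By Lemma~\ref{lem:comp}, either size can be increased by any $d\ge4$ by replacing one alternative with $H_{d+1}$. Since $(12,12)$ is realizable, so are all pairs with $m,n\ge16$. For each $m\le15$ outside $\{1,2,4\}$, Theorem~\ref{thm:main} applied to $H_m$ gives a realizable pair $(m,n_m)$. Hence $(m,n)$ and $(n,m)$ are realizable for all $n\ge n_m+4$. Only finitely many pairs remain.
\end{proof}

\end{document}
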